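# The largest value of an imperfect signal to a mean–variance pension fund

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The value of a signal about the hidden market state is bounded through its information matrix.
- For one signal, the exact bound depends on the number of assets $L$ and the remaining horizon $\tau$ only through $(L+1)^\tau$.
- For a strictly positive matrix used in every period, the best exponent is found over hidden chains of all sizes.
- The upper bounds allow stochastic salary and do not need a risk-free asset.

**Abstract**

A member of a defined contribution pension fund receives signals about a hidden market state, with accuracy given by an information matrix $\Delta$. We ask how much these signals can improve her performance when only $\Delta$, the horizon and the number $L$ of assets besides a reference asset are specified. The signals inform about the market only through the hidden state, and past returns are observed with or without them. For one signal received $\tau$ periods before retirement, the largest factor by which one plus the squared Sharpe ratio can increase equals one plus the largest chi-square radius of at most $(L+1)^\tau$ rows of $\Delta$. Thus one stock traded for $\tau$ periods can make a signal exactly as valuable as $2^\tau-1$ stocks traded once. If a strictly positive $\Delta$ is used in each of $T$ periods, the factor is at most $e^{TC_L}$, where $C_L$ solves a finite-dimensional problem with mutual information constrained by $\log(L+1)$. This exponent is best possible when the hidden chain may have arbitrarily many states, each using a row of $\Delta$. The same factors bound the reduction of the global minimum variance.

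*Keywords:* Imperfect information; Hidden Markov model; Defined contribution pension fund; Sharpe ratio; Helly's theorem

## 1. Introduction

In a defined contribution (DC) pension fund the member bears the investment risk over several decades. Following Li and Ng (2000), her problem has often been studied under the dynamic mean–variance criterion; see Vigna (2014) and Yao et al. (2016). The market regime that drives returns and salaries is usually not observable. Çanakoğlu and Özekici (2011) and Zhang et al. (2016) therefore describe it by a hidden Markov chain. Zhang et al. (2018) bring this model to DC funds. Their member sees an outlook generated from the regime by a time-varying information matrix, and they compare frontiers and Sharpe ratios under imperfect and complete information in a calibrated market.

A calibrated value of information depends on expected returns, which are hard to estimate. The information matrix is a much smaller object. This suggests a question: given only the matrix, the number of assets and the time to retirement, what is the most that the outlook can be worth?

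Conditioning information in mean–variance analysis goes back to Hansen and Richard (1987) and Ferson and Siegel (2001). Its value has been computed in specified markets by Amendinger et al. (2003), De Franco et al. (2019) and Pohlschmidt and Zhu (2026). For logarithmic utility, Barron and Cover (1988) extend the work of Kelly (1956) and bound the gain by mutual information. Erkip and Cover (1998) study side information described at a limited rate. Bleuler et al. (2020) obtain Rényi-type formulas for power utility in horse races, which are complete markets. None of these works determines how the largest gain depends jointly on the number of assets and the horizon.

The closest static results come from the comparison of channels. Makur and Polyanskiy (2018) characterize the less noisy order by chi-square divergences. Ordentlich and Polyanskiy (2022) show that the contraction coefficient of a channel is attained on two rows. In our notation that coefficient is $1-1/\Gamma_2$, and the case of one stock and one period of our bound can be derived from these two papers. Hirche (2026) compares channels through signed lifts that dominate in variance. Averaging strategies with fixed weights is a device of that kind, and it gives our bound when the number of assets is unrestricted. With few assets and several periods, we choose the weights anew along each return path.

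Our main findings, for signals that carry no information beyond the regime, are as follows.

(i) One signal received $\tau$ periods before retirement multiplies one plus the squared Sharpe ratio by at most $\Gamma_{(L+1)^\tau}(\Delta)$, an index defined in (4). This is sharp in the hidden Markov model. The count $(L+1)^\tau$ is familiar from dynamic spanning (Duffie and Huang, 1985). The new point is that no incomplete market, with any return distribution or salary risk, can exceed it.

(ii) For several signals the product of the indices is an upper bound. It is exact if the signals are far enough apart. In particular, it is always exact with two regimes or two signal values.

(iii) For a strictly positive matrix used in every period, we find the best exponential rate $C_L$ over hidden chains of all sizes. It can lie strictly between the one-period rate and the rate with unlimited assets.

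Section 2 sets up the model. Section 3 shows how to remove a signal and how to exploit one. Section 4 states the main theorems. Sections 5 and 6 give special cases and numerical values, and Section 7 concludes. The main proofs are in the appendices.

## 2. Model formulation

### 2.1. Hidden market state and signals

Trading takes place at dates $0,\dots,T-1$. The hidden regime $U_t$ takes values in $F=\{1,\dots,n\}$. There is a reference asset, risky or not, with gross return $r_t^0$. There are $L\ge1$ further assets, with excess returns $P_t\in\mathbb R^L$ over it. The member pays the fraction $c_t$ of her salary $s_t$ into the fund.

The common information is a filtration $(\mathcal G_t)$ for which $c_ts_t$ is $\mathcal G_t$-measurable and $(r_t^0,P_t)$ is $\mathcal G_{t+1}$-measurable. A *market* is any such structure. We call it *hidden Markov* if three conditions hold:

- $U_t$ is a function of $t$ and of the state of a finite Markov chain, whose transitions may vary with time;
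- given the chain, returns and salary growth are independent over time, with laws determined by the date and the current state;
- $\mathcal G_t$ is generated by past returns and salaries.

If the chain is $U$ itself, we speak of an *$n$-state* hidden Markov market.

At each date $t$ in a given set $\mathcal D$, a signal $O_t\in\{1,\dots,m\}$ arrives. It has a stochastic information matrix $\Delta_t=(\delta_t(i,j))_{n\times m}$, meaning that

$$
\Pr\{O_t=j_t\text{ for all }t\in\mathcal D\mid U_0,\dots,U_{T-1},\mathcal G_T\}=\prod_{t\in\mathcal D}\delta_t(U_t,j_t). \tag{1}
$$

### 2.2. Wealth process and the value of a signal

If $\pi_t\in\mathbb R^L$ lists the amounts held in the further assets, then from a given $W_0$,

$$
W_{t+1}=r_t^0(W_t+c_ts_t)+P_t'\pi_t. \tag{2}
$$

The *uninformed* member uses $(\mathcal G_t)$-adapted strategies. The *informed* member may also use the signals received up to and including date $t$. For each of them, put

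$$
J(a)=\inf_\pi \mathrm E(W_T-a)^2,\qquad a\in\mathbb R.
$$

This is the Lagrangian form of the mean–variance problem. The global minimum variance is $\sigma^2=\inf_aJ(a)$.

Let $G$ range over the nonzero square-integrable terminal wealths obtainable with no initial wealth and no contributions. Define the Sharpe ratio $\mathrm{SR}=\sup_G \mathrm EG/\sqrt{\operatorname{Var}G}$. Optimizing the scale of $G$ gives

$$
\inf_G\mathrm E(1-G)^2=\frac1{1+\mathrm{SR}^2}.
$$

This is the ex ante counterpart of the coefficient $1-B_0(j)$ in the frontier of Zhang et al. (2018).

We say that $\theta<\infty$ is a *valid factor* if $J_{\rm un}(a)\le\theta J_{\rm in}(a)$ for all $a$, all $W_0$ and all markets with the given $L$ and $T$. Minimizing over $a$, or taking $W_0=c_t=0$ and $a=1$, then gives

$$
\sigma^2_{\rm un}\le\theta\,\sigma^2_{\rm in},\qquad 1+\mathrm{SR}_{\rm in}^2\le\theta\,(1+\mathrm{SR}_{\rm un}^2). \tag{3}
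$$

The *largest value* $\Theta$ of the signals is the supremum of $(1+\mathrm{SR}_{\rm in}^2)/(1+\mathrm{SR}_{\rm un}^2)$ over markets with $\mathrm{SR}_{\rm un}<\infty$.

**Remark 2.1.** Our model differs from that of Zhang et al. (2018) in two ways. First, both members may learn from past returns and salaries. Second, (1) excludes a direct effect of $O_t$ on returns or contributions. Some such restriction is necessary, since a signal independent of the regime could otherwise disclose the next return. Public observations that do affect payoffs belong in $\mathcal G_t$.

## 3. Removing and exploiting a signal

Fix an information matrix $\Delta$. For a probability vector $\lambda$ on $F$, define

$$
h_j(\lambda)=\Big(\sum_{i:\lambda_i>0}\frac{\lambda_i}{\delta(i,j)}\Big)^{-1},\quad
H(\lambda)=\sum_jh_j(\lambda),\quad
\Gamma_k(\Delta)=\sup_{|\operatorname{supp}\lambda|\le k}\frac1{H(\lambda)}. \tag{4}
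$$

We use $1/0=\infty$ and $1/\infty=0$. Then $1=\Gamma_1\le\Gamma_2\le\dots\le\Gamma_n=:\Gamma$. The quantity $-\log H(\lambda)$ is Gallager's function at parameter $-2$. It corresponds to Sibson's information of order $-1$ (Esposito et al., 2022).

Let $\Sigma_m$ be the probability simplex in $\mathbb R^m$, and put

$$
f_i(z)=\sum_j\frac{z_j^2}{\delta(i,j)},\qquad z\in\Sigma_m,
$$

with $0/0=0$. Then $f_i(z)-1$ is the chi-square divergence of $z$ from row $i$. The first lemma says that $\Gamma_k-1$ is the largest chi-square radius of at most $k$ rows.

**Lemma 3.1.** *We have*

$$
\Gamma_k=\max_{1\le|I|\le k}\ \min_{z\in\Sigma_m}\ \max_{i\in I}f_i(z).
$$

*Moreover, $\Gamma_k=\Gamma$ for $k\ge\min(n,m)$.*

**Proof.** See Appendix A.

An informed strategy is a list of uninformed strategies, one for each signal value. The next lemma produces one strategy whose terminal wealth is, for every regime at once, a suitable average of that list.

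**Lemma 3.2.** *Let $C_1,\dots,C_n\subset\Sigma_m$ be compact convex sets, any $(L+1)^{T-t}$ or fewer of which have a common point. Let $\pi^1,\dots,\pi^m$ be $(\mathcal G_u)$-adapted strategies that agree before date $t$, with wealths $W^1,\dots,W^m$. Then there is a $(\mathcal G_u)$-adapted strategy $\hat\pi$ such that, for every outcome and every $i$,*

$$
\hat W_T=\sum_jz_jW_T^j\quad\text{for some }z\in C_i.
$$

**Proof.** See Appendix A.

The proof applies Helly's theorem once per period. Finiteness principles for Lipschitz selections use Helly-type arguments in a related way (Fefferman and Shvartsman, 2018). The last lemma supplies the extremal markets.

**Lemma 3.3.** *Let $M$ have law $\lambda$ with $|\operatorname{supp}\lambda|\le(L+1)^N$. Let $O$ be a signal about $M$ with matrix $\Delta$, and let $\eta>0$. There are finitely valued excess returns $P_0,\dots,P_{N-1}$, with entries greater than $-1$, such that:*

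*(a) given $M$, they are independent of each other and of $O$, and have nonsingular covariance matrices;*

*(b) $\mathrm E[P_t\mid P_0,\dots,P_{t-1}]=0$ for every $t$;*

*(c) some strategy based on $O$ and past returns satisfies $\mathrm E(1-\sum_t\pi_t'P_t)^2\le H(\lambda)+\eta$.*

**Proof.** See Appendix B.

## 4. The largest value of a signal

Let $\mathcal D=\{t_1<\dots<t_b\}$ and $t_{b+1}=T$. Put

$$
\overline\theta=\prod_{r=1}^b\Gamma_{(L+1)^{T-t_r}}(\Delta_{t_r}),\qquad
\underline\theta=\prod_{r=1}^b\Gamma_{(L+1)^{t_{r+1}-t_r}}(\Delta_{t_r}).
$$

**Theorem 4.1.** *(i) If $\overline\theta$ is finite, it is a valid factor.*

*(ii) For every $\theta<\underline\theta$ there is an $n$-state hidden Markov market with $r_t^0\equiv1$, $\mathrm{SR}_{\rm un}=0$ and $1+\mathrm{SR}_{\rm in}^2>\theta$.*

*(iii) For a single signal at date $t$,*

$$
\Theta=\Gamma_{(L+1)^{T-t}}(\Delta_t). \tag{5}
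$$

*More generally, $\Theta=\overline\theta$ whenever $(L+1)^{t_{r+1}-t_r}\ge\min(n,m)$ for all $r<b$.*

**Proof.** See Appendix C.

Formula (5) gives an age effect for information. The largest value of a signal stays equal to $\Gamma$ as long as $(L+1)^{T-t}\ge\min(n,m)$, and it can fall only in the last periods before retirement.

Now suppose that the same matrix $\Delta$, with strictly positive entries, is used in every period. Write $\Theta_T$ for the largest value. The signals now compete for the same trading opportunities, and the product $\overline\theta$ need not have the right growth rate.

For a probability distribution $\mu$ on $F\times\{1,\dots,m\}$, let $q$ be its second marginal and $\mathrm{MI}(\mu)$ its mutual information. Define

$$
\Psi(\mu)=\sum_{i,j}\mu(i,j)\log\frac{q_j}{\delta(i,j)}-\mathrm{MI}(\mu),
$$

$$
C_L(\Delta)=\inf_{q\in\Sigma_m}\ \max\big\{\Psi(\mu):\ \mu\text{ has second marginal }q,\ \mathrm{MI}(\mu)\le\log(L+1)\big\}. \tag{6}
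$$

Let $\Delta^{\otimes N}$ be the Kronecker power of $\Delta$, and put $\gamma_N=\Gamma_{(L+1)^N}(\Delta^{\otimes N})$.

**Lemma 4.1.** *For strictly positive $\Delta$,*

$$
\lim_{N\to\infty}\frac{\log\gamma_N}N=\sup_N\frac{\log\gamma_N}N=C_L(\Delta).
$$

**Proof.** See Appendix D.

**Theorem 4.2.** *Let a strictly positive $\Delta$ be used in every period. Then $e^{TC_L(\Delta)}$ is a valid factor for every $T$, and*

$$
\lim_{T\to\infty}\frac1T\log\Theta_T=C_L(\Delta).
$$

*The limit is unchanged if $\Theta_T$ is restricted to hidden Markov markets with $r_t^0\equiv1$ and $\mathrm{SR}_{\rm un}=0$, whose underlying chains may have more than $n$ states.*

**Proof.** See Appendix E.

Thus a market with $L$ further assets acts like a channel that carries $\log(L+1)$ units of information per period. This holds even though its returns may take infinitely many values. We also have

$$
\log\Gamma_{L+1}\le C_L\le\log\Gamma. \tag{7}
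$$

The first inequality is Lemma 4.1 with $N=1$. The second follows from $\gamma_N\le\Gamma^N$, which we obtain by taking a product vector $z$ in Lemma 3.1.

**Remark 4.1.** The bounds on $J$ remain true under convex constraints on $(W_t,\pi_t)$, such as a ban on short selling. Indeed, the pair $(\hat W_u,\hat\pi_u)$ constructed in Appendix A is an average of the pairs $(W_u^j,\pi_u^j)$ with weights in the set $C_i$ of the true regime. In Appendix C these weights charge only signal values that are possible in that regime.

## 5. Some special cases

### 5.1. Two regimes or two signal values

If $\min(n,m)=2$, Theorem 4.1 gives $\Theta=\prod_{t\in\mathcal D}\Gamma(\Delta_t)$ for all $L$ and all signal dates.

Take $n=m=2$, and let $p_i\in(0,1)$ be the probability of a positive outlook in regime $i$. Then

$$
f_i(z)=1+\frac{(z_1-p_i)^2}{p_i(1-p_i)}.
$$

The minimum in Lemma 3.1 is attained between $p_1$ and $p_2$, at the point where $f_1=f_2$. Hence

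$$
\Gamma=1+\left(\frac{p_1-p_2}{\sqrt{p_1(1-p_1)}+\sqrt{p_2(1-p_2)}}\right)^2. \tag{8}
$$

### 5.2. Weak signals

Suppose that $\Delta$ is strictly positive and $\delta(i,j)\le(L+1)\delta(i',j)$ for all $i,i',j$. Then $C_L=\log\Gamma$. So when no likelihood ratio exceeds two, one stock gives the same exponent as any number of assets.

To prove this, fix $q$ and $\lambda$, and take $\mu(i,j)=q_j\lambda_ih_j(\lambda)/\delta(i,j)$. Mutual information is at most the relative entropy of $\mu$ from $\lambda\otimes q$. Therefore

$$
\mathrm{MI}(\mu)\le\sum_{i,j}\mu(i,j)\log\frac{h_j(\lambda)}{\delta(i,j)}\le\log(L+1).
$$

The first of these inequalities also gives

$$
\Psi(\mu)\ge\sum_jq_j\log\frac{q_j}{h_j(\lambda)}\ge-\log H(\lambda).
$$

Now maximize over $\lambda$ and use (7).

### 5.3. Symmetric signals

Let $m=n\ge2$. Let the diagonal entries of $\Delta$ be $p\in(0,1)$ and the other entries be $\bar p=(1-p)/(n-1)$. The function $1/H(\lambda)=\min_z\sum_i\lambda_if_i(z)$ is concave. By symmetry, uniform weights on $k$ regimes are optimal, and

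$$
\frac1{\Gamma_k}=\frac{k^2}{1/p+(k-1)/\bar p}+(n-k)\bar p,\qquad k\le n. \tag{9}
$$

Write $d(v\|p)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}$. Then

$$
C_L=\max\big\{d(v\|p)-2d(v\|\tfrac1n):\ v\in[0,1],\ d(v\|\tfrac1n)\le\log(L+1)\big\}. \tag{10}
$$

For the lower bound, fix any $q$. Given $j$, let $\mu$ choose $i=j$ with probability $v$, and choose uniformly among the other regimes otherwise. Then

$$
\mathrm{MI}(\mu)\le d(v\|\tfrac1n),\qquad \Psi(\mu)\ge d(v\|p)-2d(v\|\tfrac1n),
$$

with equalities for uniform $q$. For the upper bound, take $q$ uniform. Averaging any $\mu$ over simultaneous permutations of $i$ and $j$ puts it in the form just described. This leaves the first term of $\Psi$ unchanged and does not increase $\mathrm{MI}$, which proves (10).

The objective in (10) is strictly concave, with unconstrained maximum $\log\Gamma$ at

$$
v^*=\Big(1+\frac{(n-1)^2p}{1-p}\Big)^{-1}.
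$$

Hence $C_L=\log\Gamma$ exactly when $d(v^*\|\tfrac1n)\le\log(L+1)$.

## 6. Numerical analysis

Table 1 applies (8) to the four annual information matrices estimated by Zhang et al. (2018). We treat their outlooks as signals in the sense of (1).

**Table 1.** Largest value of each outlook.

| Matrix | $p_1$ | $p_2$ | $\Gamma$ |
|---|---|---|---|
| $\Delta_1$ | 0.5680 | 0.3273 | 1.0623 |
| $\Delta_2$ | 0.5737 | 0.4855 | 1.0079 |
| $\Delta_3$ | 0.3246 | 0.6925 | 1.1566 |
| $\Delta_4$ | 0.6298 | 0.5637 | 1.0046 |

The product is about 1.244. Whatever the assets and salary, these four outlooks raise $1+\mathrm{SR}^2$ by at most 24.4%, and this is sharp up to rounding. A member who reaches a Sharpe ratio of 3 with them could reach at least 2.65 without them.

Table 2 uses (9) and (10) with $n=4$ and $p=0.01$. This signal names a regime that is very unlikely to be the true one.

**Table 2.** Effect of the number of assets and the horizon.

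| $L$ | One signal, one period left | One signal, two or more periods left | Signal in every period, $e^{C_L}$ |
|---|---|---|---|
| 1 | 1.431 | 6.818 | 6.449 |
| 2 | 2.410 | 6.818 | 6.818 |
| 3 | 6.818 | 6.818 | 6.818 |

With one stock, a second trading period raises the largest value of one signal from 1.431 to its ceiling of 6.818. When signals arrive in every period, one stock cannot exploit all of them fully, and both inequalities in (7) are strict.

## 7. Conclusion

For signals that inform only about the regime, the information matrix limits what a mean–variance member can gain, and the number of assets and the horizon determine how much of that limit can be reached. We have found the exact value for one signal and for well-spaced signals. For a strictly positive matrix used in every period, we have found the exact exponent over hidden chains of all sizes.

Two questions remain open when $L+1<\min(n,m)$. One is the exact finite-horizon value of closely spaced signals. The other is the exponent for chains with exactly $n$ states, for which we obtain the lower bounds of Theorem 4.1 and the upper bound $C_L$.

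## Appendix A. Proofs of Lemmas 3.1 and 3.2

We use Helly's theorem: finitely many convex sets in $\mathbb R^d$ have a common point if any $d+1$ or fewer of them do.

**Proof of Lemma 3.1.** Fix a nonempty $I\subset F$ and put $\rho_I=\min_z\max_{i\in I}f_i(z)$. Let $S_I$ be the set of columns that are positive in every row of $I$.

If $S_I$ is empty, then $\rho_I=\infty$, and $H(\lambda)=0$ for every $\lambda$ with support $I$. Otherwise only vectors $z$ supported on $S_I$ matter. On these vectors each $f_i$, $i\in I$, is continuous and convex. The minimax theorem and the Cauchy–Schwarz inequality give

$$
\rho_I=\max_\lambda\min_z\sum_{j\in S_I}\frac{z_j^2}{h_j(\lambda)}=\max_\lambda\Big(\sum_{j\in S_I}h_j(\lambda)\Big)^{-1},
$$

where $\lambda$ ranges over probability vectors on $I$. The last function is continuous in $\lambda$, and it equals $1/H(\lambda)$ when the support of $\lambda$ is exactly $I$. In both cases, therefore,

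$$
\rho_I=\sup\{1/H(\lambda):\operatorname{supp}\lambda=I\}.
$$

Maximizing over $I$ proves the formula.

If $\Gamma_m$ is finite, any $m$ or fewer of the convex sets $\{f_i\le\Gamma_m\}$ meet. They lie in a simplex of dimension $m-1$, so all of them meet. Hence $\Gamma\le\Gamma_m$, which proves the second assertion. ∎

**Proof of Lemma 3.2.** Put $k_u=(L+1)^{T-u}$, $y_u=(W_u^1,\dots,W_u^m)'$ and $C_I=\bigcap_{i\in I}C_i$. Follow the common strategy before date $t$. From then on we maintain, for every outcome, the property

$$
\text{for every }I\text{ with }1\le|I|\le k_u\text{ there is }z\in C_I\text{ with }z'y_u=\hat W_u. \tag{A.1}
$$

At $u=t$, all coordinates of $y_t$ equal $\hat W_t$. So (A.1) is the hypothesis on the sets $C_i$.

Assume (A.1) at a date $u<T$. For $1\le|I|\le k_{u+1}$, define

$$
A_I=\Big\{\sum_jz_j\pi_u^j:\ z\in C_I,\ z'y_u=\hat W_u\Big\}\subset\mathbb R^L.
$$

These sets are compact and convex. The union of any $L+1$ of the index sets has at most $(L+1)k_{u+1}=k_u$ elements. Applying (A.1) to this union gives one vector $z$ that yields a common point of the corresponding sets $A_I$. By Helly's theorem, $\bigcap_IA_I$ is nonempty.

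As a correspondence of $(\hat W_u,y_u,\pi_u^1,\dots,\pi_u^m)$, this intersection has closed graph and is locally bounded. It therefore has a Borel selection, which we take as $\hat\pi_u$. This choice is $\mathcal G_u$-measurable.

For $1\le|I|\le k_{u+1}$, choose $z\in C_I$ that witnesses $\hat\pi_u\in A_I$. Since $\sum_jz_j=1$, equation (2) gives

$$
\hat W_{u+1}=r_u^0(z'y_u+c_us_u)+P_u'\sum_jz_j\pi_u^j=z'y_{u+1},
$$

whatever the realized returns. Thus (A.1) holds at $u+1$. At $u=T$ it is the assertion. ∎

## Appendix B. Proof of Lemma 3.3

Assign distinct words in $\{0,\dots,L\}^N$ to the points of $\operatorname{supp}\lambda$. Let $(\omega_0,\dots,\omega_{N-1})$ be the word of $M$. Define $v_t\in\mathbb R^L$ by

$$
v_t^l=\mathbf 1\{\omega_t=l\}-\Pr\{\omega_t=l\mid\omega_0,\dots,\omega_{t-1}\},\qquad l=1,\dots,L.
$$

Let $\xi_t$ be uniform on $\{-1,1\}^L$, independently over time and independently of $(M,O)$. For $0<\varepsilon<1/2$, put

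$$
P_t=\tfrac12(v_t+\varepsilon\xi_t).
$$

Since $v_t$ is a function of $M$, property (a) holds, and all entries of $P_t$ exceed $-1$.

Suppose the earlier letters are known. Adding the conditional probabilities to $2P_t$ and rounding to integers then recovers $\omega_t$. By induction, the past returns generate the same information as $(\omega_u,\xi_u)_{u<t}$. This gives (b).

For each signal value $j$, we define a function $X^j$ on $\operatorname{supp}\lambda$.

- If $h_j(\lambda)>0$, put $X^j(i)=h_j(\lambda)/\delta(i,j)$.
- Otherwise choose $i_0$ in the support with $\delta(i_0,j)=0$, and put $X^j(i)=\mathbf 1\{i=i_0\}/\lambda_{i_0}$.

In both cases,

$$
\sum_i\lambda_iX^j(i)=1,\qquad\sum_i\lambda_i\delta(i,j)X^j(i)^2=h_j(\lambda). \tag{B.1}
$$

Given the earlier letters, every function of $\omega_t$ with conditional mean zero is a linear combination of $v_t^1,\dots,v_t^L$. Expanding $X^j(M)$ into martingale differences therefore gives

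$$
1-X^j(M)=\sum_t(\beta_t^j)'v_t,
$$

where $\beta_t^j$ is a function of $\omega_0,\dots,\omega_{t-1}$ that does not depend on $\varepsilon$.

Take $\pi_t=2\beta_t^O$. Then $1-\sum_t\pi_t'P_t=X^O(M)-\varepsilon\sum_t(\beta_t^O)'\xi_t$. By (B.1) and independence,

$$
\mathrm E\Big(1-\sum_t\pi_t'P_t\Big)^2=H(\lambda)+\varepsilon^2\sum_t\mathrm E|\beta_t^O|^2.
$$

A small $\varepsilon$ gives (c). ∎

## Appendix C. Proof of Theorem 4.1

**(i)** First consider one signal at date $t$. Put $\theta=\Gamma_{(L+1)^{T-t}}(\Delta_t)$ and $C_i=\{z\in\Sigma_m:f_i(z)\le\theta\}$. These sets are compact and convex, and by Lemma 3.1 they satisfy the hypothesis of Lemma 3.2.

Any informed strategy can be written as $\pi^{O_t}$, where $\pi^1,\dots,\pi^m$ are uninformed strategies that agree before $t$. Let $\hat\pi$ be the strategy given by Lemma 3.2. For every outcome and every $i$, choose $z\in C_i$ as in that lemma. It vanishes wherever $\delta_t(i,j)=0$. By the Cauchy–Schwarz inequality,

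$$
(\hat W_T-a)^2=\Big(\sum_jz_j(W_T^j-a)\Big)^2\le\theta\sum_j\delta_t(i,j)(W_T^j-a)^2.
$$

Take $i=U_t$ and integrate. The variables $W_T^j$ are $\mathcal G_T$-measurable, so by (1) the right side has expectation $\theta\,\mathrm E(W_T-a)^2$. Hence $\theta$ is valid.

For several signals, remove them one at a time. At each step, include the other remaining signals in the common information from their arrival dates onward. Condition (1) still holds for the signal being removed, so the factors multiply.

**(ii)** For each $r$, choose $\lambda_r$ with at most $(L+1)^{t_{r+1}-t_r}$ support points, and let $H_r$ be its value in (4) for $\Delta_{t_r}$. Draw independent regimes $M_r$ with laws $\lambda_r$, and put $U_t=M_r$ for $t_r\le t<t_{r+1}$.

On that block, use the returns of Lemma 3.3, with independent noise in different blocks. Before $t_1$, use a fixed regime and the pure noise returns $\varepsilon\xi_t/2$. Take $r_t^0=1$ and a deterministic salary.

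This is an $n$-state hidden Markov market on a finite probability space. By (b), every uninformed gain has mean zero, so $\mathrm{SR}_{\rm un}=0$.

In each block, the informed member uses the strategy in (c), multiplied by the shortfall $1-G$ that remains at the start of the block. The final shortfall is then a product of independent factors. Therefore

$$
\frac1{1+\mathrm{SR}_{\rm in}^2}\le\prod_r(H_r+\eta).
$$

Suitable choices of $\lambda_r$ and $\eta$ prove (ii), including when $\underline\theta=\infty$.

**(iii)** By (3), parts (i) and (ii) give $\underline\theta\le\Theta\le\overline\theta$. The last factors of the two products always agree. Under the spacing condition, the other factors agree by Lemma 3.1. ∎

## Appendix D. Proof of Lemma 4.1

We use the method of types. The covering step below is that of rate–distortion theory (Berger, 1971).

The type of a word, or of a pair of words, of length $N$ is its empirical distribution. Let $\mathcal T_q$ be the set of signal words of type $q$. Write $\mathrm{Ent}$ for entropy, and put $\ell(\mu)=-\sum\mu(i,j)\log\delta(i,j)$. Then

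$$
\Psi(\mu)=\ell(\mu)-\mathrm{Ent}(q)-\mathrm{MI}(\mu).
$$

If a regime word $u$ and a signal word $o$ have joint type $\mu$, the entry $(u,o)$ of $\Delta^{\otimes N}$ is $e^{-N\ell(\mu)}$.

We need the following standard facts (Csiszár and Körner, 2011, Chapter 2). Here $\mu$ is a joint type with second marginal $q$.

1. There are at most $(N+1)^{nm}$ joint types.
2. We have $(N+1)^{-m}e^{N\mathrm{Ent}(q)}\le|\mathcal T_q|\le e^{N\mathrm{Ent}(q)}$.
3. For fixed $u$, at most $e^{N(\mathrm{Ent}(q)-\mathrm{MI}(\mu))}$ words $o$ have joint type $\mu$ with $u$.
4. Fix $o\in\mathcal T_q$, and draw $u$ uniformly among the words whose type is the first marginal of $\mu$. Then $(u,o)$ has joint type $\mu$ with probability at least $(N+1)^{-nm}e^{-N\mathrm{MI}(\mu)}$.

Put $R=\log(L+1)$. We write $x\lesssim y$ if $x\le c(N+1)^cy$ for a constant $c$ depending only on $n$ and $m$. Since $\Delta$ is strictly positive, $\Psi$ is uniformly continuous, as is $\mathrm{MI}$.

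**Upper bound.** Fix $q\in\Sigma_m$ and choose types $q_N\to q$. Define $\eta_N$ by $e^{N\eta_N}=2(N+1)^{nm+m}$.

Let $I$ be any set of at most $e^{NR}$ regime words. Delete from $\mathcal T_{q_N}$ every word whose joint type with some $u\in I$ has mutual information above $R+\eta_N$. By facts 1–3, the number of deleted words is at most

$$
e^{NR}(N+1)^{nm}e^{N(\mathrm{Ent}(q_N)-R-\eta_N)}\le\tfrac12|\mathcal T_{q_N}|.
$$

Let $z$ be uniform on the remaining words. For $u\in I$, group the terms of $f_u(z)$ by joint type. Facts 1–3 give

$$
f_u(z)\lesssim e^{-2N\mathrm{Ent}(q_N)}\max_\mu e^{N(\mathrm{Ent}(q_N)-\mathrm{MI}(\mu)+\ell(\mu))}=\max_\mu e^{N\Psi(\mu)}.
$$

The maximum is over $\mu$ with second marginal $q_N$ and $\mathrm{MI}(\mu)\le R+\eta_N$. By Lemma 3.1, the same bound holds for $\gamma_N$.

Every limit point of the maximizers has second marginal $q$ and mutual information at most $R$. So $\limsup_NN^{-1}\log\gamma_N$ is at most the inner maximum in (6). Taking the infimum over $q$ bounds it by $C_L$.

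**Lower bound.** Fix $\kappa>0$. For each type $q$, take a maximizer $\mu$ in (6), so that $\Psi(\mu)\ge C_L$. Mix $\mu$ with the product of its marginals, giving the product weight $\varepsilon$. The second marginal is unchanged, and by convexity the mutual information is at most $(1-\varepsilon)R$.

Now round within each column to a joint type $\mu_q$ with second marginal $q$. This changes each entry by at most $1/N$. By uniform continuity, we can fix $\varepsilon>0$ such that, for all large $N$ and all types $q$,

$$
\mathrm{MI}(\mu_q)\le(1-\varepsilon/2)R,\qquad\Psi(\mu_q)\ge C_L-\kappa. \tag{D.1}
$$

For each $q$, draw

$$
\big\lceil(N+1)^{nm}e^{N\mathrm{MI}(\mu_q)}(N\log m+1)\big\rceil
$$

independent regime words as in fact 4. A given $o\in\mathcal T_q$ has joint type $\mu_q$ with none of them with probability at most $e^{-1}m^{-N}$. By the union bound, there is a set $I_q$ with $|I_q|\lesssim e^{N\mathrm{MI}(\mu_q)}$ such that every $o\in\mathcal T_q$ has joint type $\mu_q$ with some word of $I_q$.

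Let $\lambda$ be the average, over all types $q$, of the uniform distributions on the sets $I_q$. By (D.1), its support has at most $e^{NR}$ points for large $N$.

For $o\in\mathcal T_q$, take its partner $u\in I_q$. Keeping only this term in the harmonic mean gives

$$
h_o(\lambda)\le\frac{e^{-N\ell(\mu_q)}}{\lambda_u}\lesssim e^{N(\mathrm{MI}(\mu_q)-\ell(\mu_q))}.
$$

Summing over $o$ and using facts 1 and 2, we obtain

$$
H(\lambda)\lesssim\max_qe^{-N\Psi(\mu_q)}\le e^{-N(C_L-\kappa)}.
$$

Since $\kappa$ is arbitrary, $\liminf_NN^{-1}\log\gamma_N\ge C_L$.

**The supremum.** The quantity $H$ is multiplicative under Kronecker products of matrices and weights, and support sizes multiply as well. Hence $\gamma_{N+N'}\ge\gamma_N\gamma_{N'}$. By Fekete's lemma, the limit equals the supremum. ∎

## Appendix E. Proof of Theorem 4.2

Disclosing all signals at date 0 can only help the informed member. Regard $(U_0,\dots,U_{T-1})$ as one regime and $(O_0,\dots,O_{T-1})$ as one signal. By (1), its matrix is $\Delta^{\otimes T}$. Theorem 4.1(i) then shows that $\gamma_T$ is a valid factor. By Lemma 4.1, $\gamma_T\le e^{TC_L}$.

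For the lower bound we let each block of regimes encode the next block of returns, as in block Markov coding (Cover and El Gamal, 1979). Fix $N$, and a law $\lambda$ on $F^N$ with at most $(L+1)^N$ support points. For $T\ge2N$, put $b=\lfloor T/N\rfloor-1$. Draw independent words $M_1,\dots,M_b$ with law $\lambda$, and divide time into blocks of length $N$.

For $r=1,\dots,b$, let the regimes in block $r$ spell out $M_r$. Let the returns in block $r+1$ be those of Lemma 3.3 for $M_r$ and $\Delta^{\otimes N}$, with independent noise. Wherever this leaves them unspecified, use a fixed regime and pure noise returns. Take $r_t^0=1$ and a deterministic salary.

This is a hidden Markov market whose state in block $r$ is $(M_{r-1},M_r)$, with a constant in place of any undefined word. By property (b) and the independence of the words, $\mathrm{SR}_{\rm un}=0$.

At the start of block $r+1$, the informed member has the signals of block $r$. Together they form a signal about $M_r$ with matrix $\Delta^{\otimes N}$. She uses the strategy in (c), scaled by her remaining shortfall as in Appendix C. The resulting $b$ factors are independent, so

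$$
\frac1{1+\mathrm{SR}_{\rm in}^2}\le(H(\lambda)+\eta)^b.
$$

Optimizing over $\lambda$ and letting $\eta\to0$ gives

$$
\Theta_T\ge\gamma_N^{\lfloor T/N\rfloor-1},
$$

already within the restricted class of markets. Let $T\to\infty$ and then $N\to\infty$. Lemma 4.1 completes the proof. ∎
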